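# The Decidability Frontier of Cycle-Free Nfer with Data and Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nfer is a rule language that turns event traces into hierarchies of intervals. Its satisfiability problem has been studied without data, although practical specifications compare data values and durations. This article determines which comparisons can be afforded. We consider cycle-free specifications over real-valued time in which values are copied between intervals and inclusive rules apply tests from a given set. The set is *tame* if its duration tests are deadlines and its data tests avoid a simple combinatorial pattern. Disequality is tame, while equality and order are not.

Every set that is not tame makes satisfiability undecidable and forces linear memory for monitoring. For every tame set, satisfiability is decidable if the data domain is ω-categorical with a decidable theory. Over any data domain, every tame specification without the slice operator can be monitored by storing a constant number of events.

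## 1 Introduction

Nfer was designed to make spacecraft telemetry easier to understand [12]. Its inclusive rules combine two intervals into a new one, and its exclusive rules keep an interval if a second one is absent. Rules can also test data and durations. A typical rule reports two reboots that are at most five minutes apart.

Kauffman and Zimmermann [14] classified the complexity of evaluating a specification on a given trace. Kauffman, Larsen, and Zimmermann [13] then studied satisfiability, which asks whether any trace produces a given identifier. They showed that cycles among the rules make this problem undecidable even without data, and that it is decidable when both cycles and data are removed. They asked whether some data can be restored, naming finite data and a single datum with equality tests as candidates. They also asked about monitoring and universality.

We classify the possible sets of tests for cycle-free specifications. In our setting, time is real-valued, rules copy values, and tests occur in inclusive rules. A data test $T$ is *tame* if there is a bound on the length of sequences with $T(a_i,b_i)$ for all $i$ and $\neg T(a_j,b_i)$ for all $j>i$. A duration test is tame if it is a deadline, that is, it imposes no positive lower bound. All other tests are *wild*. This one distinction governs both satisfiability and monitoring.

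| | All tests tame | Some test wild |
|---|---|---|
| Satisfiability | Decidable, for ω-categorical domains with a decidable theory | Undecidable, for every domain |
| Monitoring without **slice** | Constantly many stored events, for every domain | Linear memory needed, for every domain |

In particular, one datum with equality tests already gives undecidability. So does the test "at least one time unit apart" without any data. In contrast, deadlines and disequalities can be nested freely with exclusive rules, and satisfiability and universality are then in 2ExpSpace. We also show that wild tests preserve decidable satisfiability when no exclusion depends on them, and we classify the variant in which exclusive rules test data.

The positive results rest on the fact that deadlines and exclusions both survive when an interval shrinks. A later partial match is therefore at least as useful as an earlier one, unless their data differ, and tameness limits how often data can justify keeping the earlier one. Two difficulties remain. Partial matches have several coordinates and need not be comparable, and **slice** lets an interval depend on the future.

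### 1.1 Related Work

The closest result is the decidability theorem of [13]. It translates data-free specifications into monadic first-order logic, at non-elementary cost. That route does not extend to data, because first-order logic on data words is undecidable with three variables [4]. Della Monica et al. [6] bound the overlap of minimal witnesses in a logic of prefixes and suffixes without data or durations. Our Lemma 4 plays a similar role.

Tame data tests are a known class. Their complements are the equations of Pillay and Srour [17] and the relations of bounded semi-ladder index of Fabiański et al. [7]. Discarding a partial solution whose extensions are covered by others is the method of representative sets, which goes back to Monien [16].

For metric temporal logic, excluding punctual constraints gives decidability [2], and one-sided constraints give a decidable logic with several clocks [15]. The boundary for nfer is different, as $[1,\infty)$ is already too much. García and Riveros [8] give constant-update evaluation for a class of timed event automata. From real-time logic we borrow the idea of remembering only the strongest pending prediction [2, 3].

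## 2 Nfer with Data and Time

A *test language* $L=(\mathbb D,\Gamma,\mathcal J)$ consists of a nonempty set $\mathbb D$ of data values, a finite set $\Gamma$ of relations on $\mathbb D$ called *data tests*, and a set $\mathcal J$ of *windows*. A window is a nonempty convex subset of $\mathbb R_{\ge0}$ with rational or infinite endpoints.

The *data domain* is the first-order structure $(\mathbb D,\Gamma)$. Formulas about it may use equality, but rules may do so only if equality is in $\Gamma$. We count finite structures as ω-categorical. The only property of ω-categorical structures we need is that, for each $m$, finitely many $m$-ary relations are definable without parameters [10]. Examples with a decidable theory are finite domains, $(\mathbb N,\ne)$, and $(\mathbb Q,<)$.

Every identifier has a fixed list of *fields*, each holding a data value or a timestamp. Input identifiers, which form a set $\Sigma$, have only data fields. An *event* $(\eta,t,\bar v)$ has an identifier $\eta\in\Sigma$, a timestamp $t\in\mathbb R_{\ge0}$, and field values $\bar v$. A *trace* is a nonempty finite sequence of events with nondecreasing timestamps. An *interval* is a tuple $(\eta,s,e,\bar v)$ with $s\le e$. Its *components* are its start $s$, its end $e$, and its fields.

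### 2.1 Syntax

Inclusive and exclusive rules have the forms

$$\eta\leftarrow\eta_1\oplus\eta_2\ \textbf{where}\ \Phi\ \textbf{map}\ \Psi
\qquad\text{and}\qquad
\eta\leftarrow\eta_1\ \textbf{unless}\ \ominus\ \eta_2\ \textbf{map}\ \Psi .$$

Here $\Phi$ is a conjunction of *atoms* over the components of the two operands. An atom is either $T(u_1,\dots,u_m)$ for $T\in\Gamma$ and data components $u_i$, or $u'-u\in J$ for $J\in\mathcal J$ and time components $u,u'$. Disjunctions are written as several rules. The list $\Psi$ names the components that are copied into the fields of $\eta$. In an exclusive rule they come from the first operand. We omit empty clauses.

A *specification* $D$ is a finite list of rules, and $|D|$ is its length. **All specifications in this article are cycle-free**: the identifiers are ordered so that both operands of each rule precede its left-hand side.

### 2.2 Semantics

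Each event $(\eta,t,\bar v)$ gives the interval $(\eta,t,t,\bar v)$. The remaining intervals are generated identifier by identifier. Let $i_1$ and $i_2$ be intervals labeled $\eta_1$ and $\eta_2$, with endpoints $s_1,e_1$ and $s_2,e_2$. An inclusive rule produces an interval from each such pair that satisfies $\Phi$ and the condition below.

| $\oplus$ | Condition | Start | End |
|---|---|---|---|
| **before** | $e_1<s_2$ | $s_1$ | $e_2$ |
| **meet** | $e_1=s_2$ | $s_1$ | $e_2$ |
| **during** | $s_2\le s_1$, $e_1\le e_2$ | $s_2$ | $e_2$ |
| **coincide** | $s_1=s_2$, $e_1=e_2$ | $s_1$ | $e_1$ |
| **start** | $s_1=s_2$ | $s_1$ | $\max(e_1,e_2)$ |
| **finish** | $e_1=e_2$ | $\min(s_1,s_2)$ | $e_1$ |
| **overlap** | $s_1<e_2$, $s_2<e_1$ | $\min(s_1,s_2)$ | $\max(e_1,e_2)$ |
| **slice** | $s_1<e_2$, $s_2<e_1$ | $\max(s_1,s_2)$ | $\min(e_1,e_2)$ |

An exclusive rule produces an interval with the endpoints of $i_1$ unless some $i_2$ *blocks* $i_1$. Blocking means

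- $e_2<s_1$ for **after**,
- $e_2=s_1$ for **follow**, and
- $s_1\le s_2$ and $e_2\le e_1$ for **contain**.

An interval with the same identifier and endpoints as $i_1$ never blocks it. Fields are not compared here, since that would introduce a hidden data test.

Without fields and tests, only the order of timestamps matters, and we obtain the cycle-free language of [13].

### 2.3 Tame and Wild Tests

A *split* of a relation $T$ divides its argument places into two groups, and we write $T(\bar a;\bar b)$ accordingly. A *staircase of length $N$* for the split consists of tuples $\bar a_1,\dots,\bar a_N$ and $\bar b_1,\dots,\bar b_N$ such that

$$T(\bar a_i;\bar b_i)\ \text{ for all } i,\qquad \neg T(\bar a_j;\bar b_i)\ \text{ for all } j>i.$$

**Definition 1.** A data test is *tame* if the staircases of its splits have bounded length. A window is a *deadline* if its infimum is $0$. A test language is *tame* if all its data tests are tame and all its windows are deadlines. Tests and languages that are not tame are *wild*.

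**Example 1.** The relations $=,\le,\ge,<,>$ on $\mathbb Q$ are wild. For $=$ and $\le$ take $a_i=b_i=i$, for $<$ take $a_i=i$ and $b_i=i+\frac12$, and mirror these choices for the others.

Unary tests are tame. So are all tests on a finite domain, because the $\bar a_i$ of a staircase are distinct. Disequality has no staircase of length three, since that would give $a_2=b_1=a_3=b_2$.

Every test $f(\bar a,\bar b)\ne0$ for a polynomial $f$ over a field is tame, by a standard rank argument (cf. [9]). A staircase makes the matrix $(f(\bar a_j,\bar b_i))$ triangular with nonzero diagonal, while its rank is at most the number of monomials of $f$.

**Example 2.** This tame specification finds the sessions during which no two different units boot within 300 seconds of each other, one after the other.

$$\begin{aligned}
\mathit{double}&\leftarrow \mathit{boot}\ \textbf{before}\ \mathit{boot}\ \textbf{where}\ \mathit{unit}_1\ne\mathit{unit}_2\wedge e_2-s_1\in[0,300]\\
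\mathit{session}&\leftarrow \mathit{open}\ \textbf{before}\ \mathit{close}\\
\mathit{clean}&\leftarrow \mathit{session}\ \textbf{unless contain}\ \mathit{double}
\end{aligned}$$

## 3 Satisfiability of Cycle-Free Nfer

Fix a test language $L$. The *satisfiability problem* asks, given $D$, $\Sigma$, and a target identifier $\eta_T$, whether some trace generates an $\eta_T$-interval. The *universality problem* asks whether every trace does. For ω-categorical domains with a decidable theory, Theorems 1 and 2 show that satisfiability is decidable if and only if $L$ is tame.

### 3.1 Wild Satisfiability is Undecidable

**Theorem 1.** *For every wild test language, satisfiability of cycle-free specifications is undecidable. This holds even if* **slice** *is not used and only input identifiers have fields. If some binary data test is wild, one field per input identifier suffices.*

We first put the two kinds of wildness into a common form.

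**Lemma 1.** *If $L$ is wild, there is an atom $\alpha$ on two events with the following property. For every $N\ge1$ there are $\delta>0$ and data tuples $\bar a_1,\dots,\bar a_N,\bar b_1,\dots,\bar b_N$ such that, for an event with data $\bar a_j$ and an event with data $\bar b_i$ occurring $(N+i-j)\delta$ later, $\alpha$ holds if $j=i$ and fails if $j>i$.*

*Proof.* For a wild data test, take a split with arbitrarily long staircases and $\delta=1$. For a window $J$ with $c=\inf J>0$, let $\alpha$ say that the time difference is in $J$, and use empty data tuples. Choose $c'\in J$ with $(N-1)c'<Nc$ and put $\delta=c'/N$. The difference is $c'$ when $j=i$ and is less than $c$ when $j>i$. ∎

We reduce from the finite tiling problem, which is undecidable [11]. An instance is a finite set $C$ of Wang tiles, including a blank tile whose four sides have the same color. The question is whether the plane has a valid tiling with finitely many non-blank tiles and at least one.

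Add a fresh copy $\#$ of the blank tile. A pair $(c,c')$ of tiles is *horizontally compatible* if the right color of $c$ is the left color of $c'$. It is *vertically compatible* if the top color of $c$ is the bottom color of $c'$, and either both tiles are $\#$ or neither is.

The input identifiers are the tiles and $\mathit{out}_0,\mathit{out}_1,\mathit{in}_0,\mathit{in}_1$. The $\mathit{out}$ identifiers have the fields of the first event of $\alpha$, and the $\mathit{in}$ identifiers have those of the second. Write $\eta\leftarrow\eta'$ for $\eta\leftarrow\eta'\ \textbf{coincide}\ \eta'$. There are five groups of rules.

1. Rules that mark timestamps and connect consecutive ones, following [13]. Here $a$ ranges over input identifiers, $c$ over tiles, and $c^+$ over the tiles other than the blank and $\#$.

$$\begin{gathered}
\mathit{cell}\leftarrow a\qquad \mathit{tile}\leftarrow c\qquad \mathit{ink}\leftarrow c^+\\
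\mathit{pair}\leftarrow\mathit{cell}\ \textbf{before}\ \mathit{cell}\qquad
\mathit{next}\leftarrow\mathit{pair}\ \textbf{unless contain}\ \mathit{pair}
\end{gathered}$$

2. Rules that propose vertical neighbors, for $b\in\{0,1\}$. No other rules use a test.

$$\mathit{link}\leftarrow\mathit{out}_b\ \textbf{before}\ \mathit{in}_{1-b}\ \textbf{where}\ \alpha\qquad
\mathit{up}\leftarrow\mathit{link}\ \textbf{unless contain}\ \mathit{link}$$

3. Rules that report an error if horizontal and vertical steps do not commute.

$$\begin{gathered}
\mathit{un}\leftarrow\mathit{up}\ \textbf{meet}\ \mathit{next}\qquad \mathit{nu}\leftarrow\mathit{next}\ \textbf{meet}\ \mathit{up}\\
\mathit{err}\leftarrow\mathit{un}\ \textbf{unless contain}\ \mathit{nu}\qquad
\mathit{err}\leftarrow\mathit{nu}\ \textbf{unless contain}\ \mathit{un}
\end{gathered}$$

4. Rules that report missing, conflicting, or incompatible tiles.

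$$\begin{aligned}
\mathit{err}&\leftarrow\mathit{cell}\ \textbf{unless contain}\ \mathit{tile}\\
\mathit{err}&\leftarrow c\ \textbf{coincide}\ c' &&\text{for } c\ne c'\\
\mathit{hbad}&\leftarrow c\ \textbf{before}\ c' &&\text{for $(c,c')$ not horizontally compatible}\\
\mathit{vbad}&\leftarrow c\ \textbf{before}\ c' &&\text{for $(c,c')$ not vertically compatible}\\
\mathit{err}&\leftarrow\mathit{hbad}\ \textbf{coincide}\ \mathit{next}\\
\mathit{err}&\leftarrow\mathit{vbad}\ \textbf{coincide}\ \mathit{up}
\end{aligned}$$

5. Rules that find an error-free stretch with blank margins and a non-blank tile.

$$\begin{gathered}
\mathit{margin}\leftarrow\mathit{up}\ \textbf{unless contain}\ \mathit{ink}\qquad
G_1\leftarrow\#\ \textbf{start}\ \mathit{margin}\\
G_2\leftarrow G_1\ \textbf{before}\ \mathit{ink}\qquad
G_3\leftarrow G_2\ \textbf{before}\ \mathit{margin}\qquad
\eta_T\leftarrow G_3\ \textbf{unless contain}\ \mathit{err}
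\end{gathered}$$

*Proof of Theorem 1.* The specification is cycle-free and meets the stated restrictions. We show that it is satisfiable exactly when the tiling instance has a solution.

Given a solution, enclose its non-blank tiles in a rectangle of some width $N$ whose first and last columns, first two rows, and last two rows are blank. Replace the first column by $\#$. Number the cell in row $r\ge0$ and column $i\in\{1,\dots,N\}$ by $p=rN+i$. At time $p\delta$, place three events: the tile of that cell, $\mathit{out}_{r\bmod2}$ with data $\bar a_i$, and $\mathit{in}_{r\bmod2}$ with data $\bar b_i$.

By Lemma 1, every pair of cells $(p,p+N)$ is a $\mathit{link}$. No $\mathit{link}$ is shorter. For adjacent rows this is again Lemma 1, and every other $\mathit{link}$ advances at least three rows. Hence $\mathit{up}$ consists of exactly the pairs $(p,p+N)$, and both $\mathit{un}$ and $\mathit{nu}$ consist of the pairs $(p,p+N+1)$. No error is generated, and the fifth group produces $\eta_T$.

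Conversely, suppose that a trace generates an $\eta_T$-interval. Number the timestamps of the trace inside it by $1,\dots,n$. No error lies in this range, so each $p$ has a unique tile $c_p$. The $\mathit{next}$-intervals in the range are the pairs $(p,p+1)$.

Let $V$ be the set of $\mathit{up}$-intervals in the range. It is nonempty and none of its members contains another, so it is the graph of a strictly increasing partial function. Let $(x,y)\in V$ with $y<n$. The $\mathit{un}$-interval $(x,y+1)$ contains a $\mathit{nu}$-interval, so there is $(x',y')\in V$ with $x'>x$ and $y'\le y+1$. Monotonicity gives $y'=y+1$. Thus the ends of $V$ form a final segment of $\{1,\dots,n\}$. Symmetrically, its starts form an initial segment. Therefore, for some $N\ge1$,

$$V=\{(p,p+N):1\le p\le n-N\}.$$

By the fourth group, all pairs $(c_p,c_{p+1})$ are horizontally compatible and all pairs $(c_p,c_{p+N})$ are vertically compatible. By the fifth group $c_1=\#$, so every $c_{rN+1}$ is $\#$. The same group shows that $\mathit{ink}$ occurs, and only at cells $p$ with $N+1<p<n-N$.

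Put $c_{rN+i}$ at the point $(i,r)$ for $1\le i\le N$, read $\#$ as blank, and fill the rest of the plane with blanks. A non-blank $c_p$ has $c_{p-N}$ below it, $c_{p+N}$ above it, and $c_{p-1}$ to its left. To its right is $c_{p+1}$ or, in column $N$, a blank with the same colors as $c_{p+1}=\#$. So the tiling is a solution. ∎

### 3.2 Tame Satisfiability is Decidable over ω-Categorical Domains

**Theorem 2.** *Let $L$ be a tame test language whose data domain is ω-categorical and has a decidable first-order theory. Then satisfiability and universality of cycle-free specifications are decidable.*

The proof has three steps:

1. We unfold the rules into patterns whose temporal conditions survive shrinking.
2. We show that a bounded set of partial matches represents all partial matches on either side of a position.
3. We build an automaton that computes these sets for the past and guesses them for the future.

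Only the final emptiness test uses the assumptions on the domain. Until then, $L$ is any tame test language and $D$ is a fixed specification.

The *word* of a trace is obtained by inserting a *tick* after the last event of each timestamp. The tick carries that timestamp. Positions are numbered $1,\dots,n$, and $t(x)$ is the timestamp of position $x$. We identify each timestamp with its tick. For an identifier $B$, let $[\![B]\!]$ be the set of pairs of ticks that are the start and end of a generated $B$-interval.

A *unary condition* on a position $x$ either prescribes its label (an input identifier or "tick") or is one of the following:

- (U1) No pair in $[\![B]\!]$ ends before $x$.
- (U2) No pair in $[\![B]\!]$ ends at $x$.
- (U3) No pair in $[\![B]\!]$ starts before $x$ and ends at $x$.
- (U4) $(x,x)\notin[\![B]\!]$.

A *binary condition* on positions $x<y$ is one of the following:

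- (B1) No tick lies strictly between $x$ and $y$.
- (B2) $t(y)-t(x)\in J\cup\{0\}$, for a deadline $J$ of $D$.
- (B3) No pair in $[\![B]\!]$ lies within $[x,y]$.
- (B4) No pair in $[\![B]\!]$ other than $(x,y)$ lies within $[x,y]$.

Each binary condition is *hereditary*: if it holds for $(x,y)$ and $x\le x'<y'\le y$, then it holds for $(x',y')$.

A *pattern* has variables $x_1,\dots,x_k$ and two indices $s\le e$. It prescribes a label for each variable, and it imposes unary conditions, binary conditions on pairs $(x_i,x_j)$ with $i<j$, and data tests on the fields of its variables. A *match* is a tuple of positions $m_1<\dots<m_k$ that meets all these requirements.

**Lemma 2.** *For each identifier $\eta$ one can compute a finite set $\mathcal P_\eta$ of patterns, referring to $[\![B]\!]$ only for identifiers $B$ that precede $\eta$, such that on every word*

$$[\![\eta]\!]=\{(m_s,m_e):\bar m\text{ is a match of some }P\in\mathcal P_\eta\}.$$

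*Each match determines the fields of a corresponding $\eta$-interval. There are $2^{2^{O(|D|)}}$ patterns, each of size $2^{O(|D|)}$. If $D$ does not use* **slice**, *then $e=k$ in every pattern.*

*Proof.* We enumerate the shapes of the witness trees of [14]. A shape for $\eta$ is one of the following:

- a leaf, if $\eta\in\Sigma$;
- an inclusive rule for $\eta$, with a shape for each operand;
- an exclusive rule for $\eta$, with a shape for its first operand.

Shapes have depth at most $|D|$. Give each leaf two variables, one for its event and one for its tick. Require their labels and (B1) between them.

Now choose a total preorder on the variables and merge equivalent ones. Discard the choice if labels conflict or an event does not precede its tick. Ticks have strictly increasing timestamps, so the order decides every condition in the table of Section 2.2 and resolves every minimum and maximum. Discard the choice if one of those conditions fails. Every time component of every node is now a tick variable, and every data component is a field of an event variable. The endpoints of the root give $s$ and $e$.

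Data atoms become data tests of the pattern. An atom $u'-u\in J$ is false if $u'$ precedes $u$, is equivalent to $0\in J$ if the variables are equal, and is (B2) otherwise. Choices with a false atom are discarded.

Finally, consider an exclusive node with endpoints $x\le y$ and second operand $B$. Call it reflexive if its first operand is also $B$.

- For **after**, impose (U1) on $x$.
- For **follow**, impose (U3) on $x$ if the node is reflexive and $x=y$. Otherwise impose (U2) on $x$.
- For **contain** with $x<y$, impose (B4) if the node is reflexive and (B3) otherwise.
- For **contain** with $x=y$, impose nothing if the node is reflexive and (U4) otherwise.

These conditions say exactly that the first operand is not blocked. By induction on shapes, matches correspond to derivations of intervals. The bounds follow by counting shapes and preorders. Every inclusive operator except **slice** ends at the later end of its operands, which gives the last claim. ∎

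Fix a pattern, and let $\theta$ be the conjunction of its $g$ data tests. Let $\ell_0\ge1$ bound the staircases of the tests in $\Gamma$, and put

$$\ell=(g+2)^{(g+2)(\ell_0+1)}.$$

Then no split of $\theta$ has a staircase longer than $\ell$. To see this, color each pair $i<j$ of a staircase by a conjunct that fails on $(\bar a_j;\bar b_i)$. In a longer staircase, Ramsey's theorem gives $\ell_0+1$ indices all of whose pairs have the same color, and they form a staircase for that conjunct. This is the argument of [7, Lemma 4].

A *$j$-prefix* is a tuple $\bar a$ of $j$ increasing positions that satisfies the unary and binary conditions among $x_1,\dots,x_j$. Let $\mathrm{Ext}(\bar a)$ be the set of assignments of data values to the fields of $x_{j+1},\dots,x_k$ that satisfy $\theta$ together with the data of $\bar a$. Order the $j$-prefixes coordinatewise. A member $\bar a$ of a set $S$ of $j$-prefixes is *redundant* if

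$$\mathrm{Ext}(\bar a)\subseteq\bigcup\{\mathrm{Ext}(\bar a'):\bar a'\in S,\ \bar a'\ge\bar a,\ \bar a'\ne\bar a\}.$$

Given the order of the positions involved, this is a first-order property of their data. To *prune* $S$, repeatedly delete its lexicographically first redundant member until none is left.

The *forward sweep* consists of sets $S_j^p$. Let $S_0^p$ contain just the empty tuple, and let $S_j^0=\varnothing$ for $j\ge1$. For $j,p\ge1$, obtain $S_j^p$ by pruning

$$S_j^{p-1}\ \cup\ \{(\bar a,p):\bar a\in S_{j-1}^{p-1}\text{ and }(\bar a,p)\text{ is a $j$-prefix}\}.\tag{1}$$

The next two lemmas show that the sweep loses nothing and stays small.

**Lemma 3.** *Let $\bar m$ be a match with exactly $j$ entries that are at most $p$. Then some $\bar a\in S_j^p$ satisfies $\bar a\ge(m_1,\dots,m_j)$, and $(\bar a,m_{j+1},\dots,m_k)$ is a match.*

*Proof.* The case $j=0$, which includes $p=0$, is trivial. Otherwise we use induction on $p$. The set (1) contains a suitable tuple. If $m_j<p$, the induction hypothesis gives one in $S_j^{p-1}$. If $m_j=p$, it gives one in $S_{j-1}^{p-1}$, to which we append $p$.

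Suppose that pruning deletes a suitable tuple $\bar a$. The data of $m_{j+1},\dots,m_k$ belong to $\mathrm{Ext}(\bar a)$, and hence to $\mathrm{Ext}(\bar a')$ for some remaining $\bar a'\ge\bar a$. The tuple $(\bar a',m_{j+1},\dots,m_k)$ therefore satisfies $\theta$. It is increasing, because the entries of $\bar a'$ are at most $p$. Conditions among its first $j$ entries hold because $\bar a'$ is a prefix, and conditions among the other entries are unchanged. Conditions between the two parts hold by heredity. So $\bar a'$ is suitable. ∎

**Lemma 4.** *For all $j$ and $p$, we have $|S_j^p|\le\ell^j$.*

*Proof.* First, every chain $\bar a_1<\dots<\bar a_N$ in $S_j^p$ has $N\le\ell$. Indeed, no $\bar a_i$ is redundant, so there is $\bar z_i\in\mathrm{Ext}(\bar a_i)$ outside $\mathrm{Ext}(\bar a_{i'})$ for all $i'>i$. The data of the $\bar a_i$ and the $\bar z_i$ form a staircase for $\theta$.

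To handle incomparable tuples, we use the whole history of the sweep. By induction on $j$, we color $\bigcup_pS_j^p$ with $\ell^j$ colors so that:

- (a) distinct members of one set $S_j^p$ have different colors;
- (b) if $\bar a\in S_j^p$ and $\bar a'\in S_j^{p'}$ have the same color and $p\le p'$, then $\bar a\le\bar a'$.

Property (a) gives the lemma. The case $j=0$ is trivial, so let $j\ge1$.

A stored tuple $(\bar a,q)$ has the *parent* $\bar a\in S_{j-1}^{q-1}$. It belongs to $S_j^p$ for a range of consecutive values of $p$ that begins at $q$. If $(\bar a,q)$ and $(\bar a',q')$ have parents of the same color, then (b) for $j-1$ gives

$$q\le q'\quad\Longrightarrow\quad(\bar a,q)\le(\bar a',q').\tag{2}$$

So the members of $S_j^p$ with a given parent color form a chain, and there are at most $\ell$ of them.

Color the stored tuples in order of their last entries. The color of $(\bar a,q)$ is the color of its parent paired with a number in $\{1,\dots,\ell\}$. Choose the number so that no previously colored member of $S_j^q$ has the resulting color. The chain bound makes this possible.

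Two tuples in one set $S_j^p$ were both present when the later one entered, so (a) holds. For (b), let $(\bar a,q)\in S_j^p$ and $(\bar a',q')\in S_j^{p'}$ be distinct tuples of the same color, with $p\le p'$. If $q'\le p$, both belong to $S_j^p$, contradicting (a). Hence $q\le p<q'$, and (2) applies. ∎

Heredity and tameness are symmetric in left and right. So there is a mirror-image *backward sweep*, which prefers smaller tuples. Its set $R_j^p$ holds tuples for $x_j,\dots,x_k$ with entries at least $p$, and is computed from $R_j^{p+1}$ and $R_{j+1}^{p+1}$. The set $R_{k+1}^p$ contains just the empty tuple, and $R_j^{n+1}=\varnothing$ for $j\le k$. The mirror images of Lemmas 3 and 4 hold.

Write $S^p$ and $R^p$ for the families of these sets over all indices and all patterns. Each family mentions at most $F=2^{2^{O(|D|)}}$ positions, where $F$ is computable from $D$.

For a pattern $P$, let $\lambda_P(p)$ be the largest $m_s$ over its matches with $m_e=p$, or $0$ if there is none. For an identifier $B$, put

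$$\lambda_B(p)=\max_{P\in\mathcal P_B}\lambda_P(p),\qquad \Lambda_B(p)=\max_{1\le q\le p}\lambda_B(q),$$

where an empty maximum is $0$. These values decide every condition that mentions $B$:

| Condition | Equivalent test |
|---|---|
| (U1) at $p$ | $\Lambda_B(p-1)=0$ |
| (U2) at $p$ | $\lambda_B(p)=0$ |
| (U3) at $p$ | $\lambda_P(p)=0$ for all $P\in\mathcal P_B$ with $s<e$ |
| (U4) at $p$ | $\lambda_B(p)\ne p$ |
| (B3) at $(x,p)$ | $\Lambda_B(p)<x$ |
| (B4) at $(x,p)$ | $\Lambda_B(p-1)<x$ and $\lambda_B(p)\le x$ |

**Lemma 5.** *If $\lambda_P(p)>0$, it is attained by a match $(\bar a,p,\bar b)$ with $\bar a\in S_{e-1}^{p-1}$ and $\bar b\in R_{e+1}^{p+1}$.*

*Proof.* Take a match attaining $\lambda_P(p)$. Replace its first $e-1$ entries using Lemma 3, and then its last $k-e$ entries using the mirror image. As $s\le e$, entry $s$ does not decrease. ∎

We now combine the two sweeps in one automaton. A *timed register automaton* has finitely many states, clocks, and data registers. Registers start with arbitrary contents. A transition reads one position and specifies:

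- the label of that position;
- a Boolean combination of comparisons between clocks and rational constants;
- a set of clocks to reset;
- a first-order formula relating the old register contents, the data read, and the new register contents.

The formula need not determine the new contents, so the automaton can guess data values.

**Lemma 6.** *From $D$ one can construct a timed register automaton that accepts exactly the words of traces. The last state of every accepting run tells which identifiers the trace generates.*

*Proof.* One clock and the finite control check that the input is the word of a trace.

The automaton represents positions by *records*. A past record holds the data of a position already read and has a clock that was reset there. A future record holds a guessed label and guessed data. The control stores the order of the records and the sets of tuples described below.

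On reading position $p$, the automaton either creates a new record for it or identifies it with the first future record. In the second case it checks the guessed label and data. Future records are removed in no other way, and acceptance requires that none remains.

Before reading $p$, the automaton holds $S^{p-1}$, all $\Lambda_B(p-1)$, the last tick, and, if $p>1$, a guess for $R^p$. It proceeds as follows.

1. It guesses $R^{p+1}$, as sets of increasing tuples of future records with the prescribed labels. New future records may be inserted anywhere among the existing ones.
2. It processes the identifiers in order. For each pattern, it computes the sets of $S^p$ from $S^{p-1}$ and those of $R^p$ from $R^{p+1}$. It rejects if the latter contradict its earlier guess. It computes $\lambda_P(p)$ by trying the tuples of Lemma 5, and from these values it obtains $\lambda_B(p)$ and $\Lambda_B(p)$.
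3. It checks the predictions about $p$, described next, and discards the past records that are no longer referenced.

Step 2 asks about the order of records and about first-order properties of their data, both of which are available. It also asks about unary conditions at $p$ and binary conditions at pairs $(x,p)$. These are decided by the label, the last tick, the clock of $x$, and the table above, applied to identifiers already processed.

The only other questions concern a binary condition $h$ at $(x,z)$, where $x\le p$ and $z$ is a future record. The automaton guesses the answer. For each $h$ and $z$ it keeps two records: the smallest $x$ for which it answered yes, and the largest $x$ for which it answered no. When it reaches $z$, it verifies these two predictions. By heredity, they imply all its other answers for $h$ and $z$.

Consider an accepting run. Every future record is eventually identified with a position that has the guessed label, data, and relative order. We show by induction on identifiers that all values $\lambda_P(p)$ are correct. Assume this for the identifiers preceding $\eta$, at all positions. Then all directly evaluated conditions of the patterns in $\mathcal P_\eta$ are correct, and hence so are all predictions of these conditions. The forward sets of these patterns are correct by induction on $p$. The guess for $R^{n+1}$ is correct because no future record remains, so the backward sets are correct by downward induction on $p$. Lemma 5 gives the claim for $\eta$. Finally, $B$ is generated exactly when $\Lambda_B(n)>0$.

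Conversely, on the word of a trace, let the automaton guess truthfully. Every position in $R^p$ other than $p$ also occurs in $R^{p+1}$. So the future records after reading $p$ can be exactly the positions in $R^{p+1}$, and none has to be dropped before it is reached. There are at most $F$ of them and $O(|D|)$ kinds of binary condition. Thus $O(F\cdot|D|)$ records suffice, including those kept for predictions. We give the automaton that many. ∎

*Proof of Theorem 2.* By Lemma 6, satisfiability and non-universality reduce to reachability of a set of states in a timed register automaton.

Clocks and registers interact only through the control. By the region construction [1], the sequences of transitions whose clock constraints can be met form an effectively regular language. Taking a product with an automaton for this language removes the clocks.

The rest is the usual reachability argument for automata over such domains (cf. [5]). For a state $q$, let $X_q^i$ be the set of register contents with which $q$ can be reached in at most $i$ steps. A parameter-free formula for $X_q^i$ is computable by induction on $i$. These sets grow with $i$, and only finitely many sets of this arity are definable. So at some stage $X_q^{i+1}=X_q^i$ for all $q$, after which nothing changes. As the theory is decidable, we can detect this stage and test the sets for emptiness. ∎

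### 3.3 Consequences and Variants

For the most common comparisons, the boundary has a syntactic description.

**Corollary 1.** *Let the data tests be definable without parameters in $(\mathbb Q,<)$. Satisfiability of cycle-free specifications is decidable if and only if all windows are deadlines and every data test is equivalent to a positive Boolean combination of disequalities, allowing true and false.*

*Proof.* The domain is ω-categorical with a decidable theory, so it suffices to identify the tame tests. Conjunction preserves tameness by the Ramsey argument above. Disjunction preserves it too: group the indices $i$ of a staircase by a disjunct that holds on $(\bar a_i;\bar b_i)$. So the listed tests are tame.

Conversely, let $T$ be tame and $\bar d\in T$. Membership in $T$ depends only on order type. Let $X$ and $Y$ either partition the places of one value of $\bar d$, or be the places of two consecutive values. Choose an open interval $I$ containing the values concerned and no other entry of $\bar d$. For $u,v\in I$, let $T'(u,v)$ say that $T$ holds after writing $u$ on $X$ and $v$ on $Y$.

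The relation $T'$ is tame and depends only on the order of $u$ and $v$. By Example 1 it is empty, full, or $\ne$. In the first case it contains the diagonal, so it is full. In the second it contains a pair of distinct values, so it contains all such pairs. Hence $T$ is preserved by splitting a value and by swapping consecutive values. It therefore contains every tuple that satisfies all the disequalities true of $\bar d$. Take the disjunction over the finitely many equality patterns of tuples in $T$. ∎

**Corollary 2.** *For cycle-free specifications with disequality on an infinite domain and deadlines written in binary, satisfiability and universality are in 2ExpSpace.*

*Proof.* Abstract a configuration of the automaton of Lemma 6 to its control state, its clock region, and the equality pattern of its registers. This takes $2^{2^{O(|D|)}}$ bits. A successor can be guessed and checked within the same bound, because the formulas involved have at most this length and formulas over pure equality can be evaluated in polynomial space. Search nondeterministically and apply Savitch's theorem. ∎

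Wild tests cause undecidability only when an exclusion depends on them. The *negative* identifiers form the least set that contains the second operand of every exclusive rule, and both operands of every rule for a negative identifier.

**Corollary 3.** *Let the data domain be ω-categorical with a decidable theory, and let $L$ be arbitrary otherwise. Satisfiability is decidable for cycle-free specifications in which the rules for negative identifiers use only tame data tests and deadlines.*

*Proof.* Apply Lemma 6 to the rules for negative identifiers. Unfold the target as in Lemma 2, keeping tests on other windows as additional binary conditions. These patterns refer to $[\![B]\!]$ only for negative $B$. Let the automaton also guess one match of one of them and keep records for its positions. It checks each condition when the last position involved is read, and checks the data tests at the end. This needs neither heredity nor tameness. Decide reachability as before. ∎

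Finally, the full language of [14] also lets exclusive rules test data, so that $i_2$ blocks $i_1$ only if the pair passes the tests. Call $\Gamma$ *essentially finite* if there is an equivalence relation of finite index on $\mathbb D$ such that every test depends only on the classes of its arguments.

**Corollary 4.** *Let the data domain be ω-categorical with a decidable theory, and allow conjunctions of data tests in exclusive rules as well. Satisfiability of cycle-free specifications is then decidable if and only if all windows are deadlines and $\Gamma$ is essentially finite.*

*Proof.* Suppose both conditions hold. Replace data values by their classes and move these into the identifiers. For each version of the first operand of an exclusive rule, collect the versions of the second operand that pass the tests under a fresh identifier. If the original rule was reflexive, intervals with the same endpoints must still be ignored. Conditions (U3) and (B4) express this for any $B$, so the proof of Theorem 2 applies.

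A window that is not a deadline gives undecidability by Theorem 1. So suppose that $\Gamma$ is not essentially finite. Then some test $T$ has an argument place with infinitely many different sections $\{\bar b:T(a;\bar b)\}$. Otherwise, having the same sections at all places of all tests would be a suitable equivalence.

Start with an infinite set of values that have pairwise different sections. Choose $\bar b_1$ on which two of them disagree. This divides the set in two. Keep an infinite part, choose $a_1$ from the other part, and repeat. Then $T(a_j;\bar b_i)$ and $T(a_i;\bar b_i)$ have opposite truth values for all $j>i$. A subsequence on which $T(a_i;\bar b_i)$ is constant shows that $T$ or $\neg T$ is wild.

If $T$ is wild, apply Theorem 1. Otherwise use its reduction with $\alpha=\neg T$, producing $\mathit{link}$ in two steps. First generate every candidate link without a test, copying the fields of both events. Then keep a candidate unless it contains a $\mathit{cell}$ and its own fields satisfy $T$. Every candidate contains a $\mathit{cell}$, so this implements $\neg T$. ∎

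## 4 Monitoring of Cycle-Free Nfer

A *monitor* reads the word of a trace deterministically. After each tick it reports whether the events read so far generate the target.

A monitor is *bounded* if it has finitely many control states and stores a fixed number of the positions it has read, with their timestamps and data. At each position it evaluates a fixed finite list of first-order formulas on the stored and current data, and compares differences of their timestamps with fixed constants. The answers, the current label, and the state determine its output, its next state, and the positions it keeps.

We leave out **slice**, since with it an interval can depend on events after its end.

**Theorem 3.** *Let $L$ be a test language over any data domain.*

1. *If $L$ is tame, every cycle-free specification without* **slice** *has a bounded monitor. At each tick, the monitor can also report, for every identifier with an interval ending there, one such interval with the latest start.*
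2. *If $L$ is wild, there is a cycle-free specification with three rules and without* **slice** *for which every monitor has at least $2^N$ different memory configurations after $N$ events, for every $N\ge1$. This specification has no bounded monitor.*

*Proof.* (1) By Lemma 2, every pattern has $e=k$, so Lemma 5 needs no backward sweep. Remove that sweep from the construction in Lemma 6. There are then no future records, guesses, or predictions. Replacing clocks by stored timestamps gives a bounded monitor with $O(F+|D|)$ stored positions.

At a tick $p$, the part read so far is itself the word of a trace, and the verdict is whether $\Lambda_{\eta_T}(p)>0$. A match attaining $\lambda_B(p)$ supplies the required $B$-interval with its fields.

(2) Take $\alpha$ from Lemma 1, input identifiers $o_0,o_1,q$, and the rules

$$E_b\leftarrow o_b\ \textbf{before}\ q\ \textbf{where}\ \alpha\quad(b=0,1),\qquad
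\eta_T\leftarrow E_1\ \textbf{unless contain}\ E_0.$$

For $\sigma\in\{0,1\}^N$, consider the trace with the events $(o_{\sigma_j},j\delta,\bar a_j)$ for $1\le j\le N$. Append $(q,(N+i)\delta,\bar b_i)$. By Lemma 1, the last event that passes $\alpha$ with this new event is event $i$. So the target is generated exactly when $\sigma_i=1$. The $2^N$ traces must therefore lead to different configurations.

Their words use only $2N$ different events and $N$ different ticks. A bounded monitor storing $M$ positions thus reaches only $O((3N+1)^M)$ configurations on them, which is less than $2^N$ for large $N$. ∎

The number of positions stored in (1) does not depend on the length of the trace, the rate of events, or the constants in the deadlines. The reported intervals include, up to the choice of fields, all intervals that are minimal under inclusion for their identifier. For polynomial tests $f\ne0$ on the reals, quantifier elimination turns the monitor's formulas into fixed sign tests. Each event then costs a constant number of arithmetic operations.

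## 5 Conclusion and Future Work

For cycle-free nfer with copied values and tests in inclusive rules, tameness is exactly the condition under which all slice-free specifications have bounded monitors. Over ω-categorical domains with a decidable theory, it is also exactly the condition for decidable satisfiability. Of the restrictions proposed in [13], finite data lies on the decidable side and a single datum with equality tests does not.

Several questions remain. Our memory bound is doubly exponential in the specification, and we have not determined the exact complexity of satisfiability for each tame language. The classification treats data and time separately, so it does not cover deadlines that are read from the data. For tame domains that are not ω-categorical, Lemma 6 still reduces satisfiability to reachability in timed register automata, but it does not decide it. Finally, unrestricted cycles are undecidable even without data [13], and it would be useful to know which limited forms of iteration preserve the results proved here.
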